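# Online Pricing with Offline Data: Exact Regret Rate and Sharp Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product for $T$ periods under an unknown linear demand curve. She starts with $n$ historical observations, whose prices have standard deviation $\sigma$ and a mean at unknown distance $\delta$ from the optimal price. Bu, Simchi-Levi and Xu determined the optimal regret of this problem up to logarithmic factors. We remove these factors and find the leading constant.

When $\delta^2(n\sigma^2+\sqrt T)\ge1$, the optimal regret is within constant factors of
$$\frac{T}{\sqrt T+n\sigma^2+(n\wedge T)\delta^2}+\frac1{\delta^2}\log\Big(1+\frac{(n\wedge T)\delta^4}{1+n\sigma^2\delta^2}\Big).$$
A least-squares policy attains this rate without knowing $T$ or $\delta$. When $T$ and $\delta^2(n\sigma^2+\sqrt T)$ tend to infinity, we determine the optimal regret up to a factor $1+o(1)$. This locates the first phase transition exactly. Below an explicit sample size, offline data reduce the regret by precisely the revenue lost in collecting them. For the remaining small values of $\delta$, we give bounds that match up to constants, including one in an exponent. We also show that bounded regret at $\delta=0$ can force a loss of a factor $\log T$ at nearby instances.

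*Key words:* dynamic pricing, offline data, instance-dependent regret, sharp constants, phase transition

## 1. Introduction

A seller who begins to experiment with prices usually has sales records already. Bu, Simchi-Levi and Xu (2022), henceforth BSX, showed that the value of these records depends on their size, location and dispersion. Their upper and lower bounds differ by factors as large as $(\log T)^2$. Such bounds cannot say how much one more record is worth, or whether a given data set halves the cost of learning. This paper answers these questions in their model.

### 1.1. The Model: Online Pricing with Offline Data

In period $t=1,\dots,T$ the seller charges $p_t\in[l,u]\subset[0,\infty)$ and observes
$$D_t=\alpha+\beta p_t+\varepsilon_t .$$
The unknown parameter $\theta=(\alpha,\beta)$ lies in a known compact rectangle $\Theta^\dagger\subset(0,\infty)\times(-\infty,0)$. We write $b=-\beta\in[b_-,b_+]$. The noise is i.i.d., with $\mathbb E e^{y\varepsilon_t}\le e^{y^2R^2/2}$ for all real $y$. The optimal price is $p^*=\psi(\theta)=\alpha/(2b)$, and $\psi(\Theta^\dagger)\subset[l,u]$.

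**Offline data.** Before period 1 the seller has $n$ independent demand observations from the same model, at fixed prices $\hat p_1,\dots,\hat p_n\in[l,u]$ with mean $\bar p$. The *dispersion* of a list of prices is the sum of their squared deviations from their mean. The offline dispersion is $S=n\sigma^2$, and $\delta=|\bar p-p^*|$. If $n=0$, then $S=0$ and $\bar p$ is any fixed price.

**Performance metrics.** A policy $\pi$ chooses each price from the available data, possibly at random. Its regret is
$$\mathrm{Reg}^\pi_\theta=b\sum_{t=1}^T\mathbb E(p_t-p^*)^2 .$$
Let $\Pi_B$ contain the policies with regret at most $B$ for every parameter and noise law. Fix $\xi\in(0,1)$. Following BSX, the *optimal instance-dependent regret* at distance $\delta$ is
$$\mathrm{Reg}^*=\inf_{\pi\in\Pi_B}\ \sup_{\theta\in\Theta_\delta,\ \text{noise law}}\mathrm{Reg}^\pi_\theta,\qquad \Theta_\delta=\{\theta\in\Theta^\dagger:(1-\xi)\delta\le|\psi(\theta)-\bar p|\le(1+\xi)\delta\}.$$
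BSX take $B=K_0\sqrt T(\log T)^{\lambda_0}$. We allow any $B\ge C_0\sqrt T$, where $C_0$ is a sufficiently large constant.

The class $\Theta_\delta$ has two halves, with $\psi\ge\bar p$ and $\psi\le\bar p$. A half may be empty or a single corner of $\Theta^\dagger$, so lower bounds need an interiority condition. Fix $r_0>0$. We call a half *solid* if it contains a point with $|\psi-\bar p|=\delta$ at distance at least $r_0$ from the boundary of $\Theta^\dagger$.

### 1.2. Research Question and Challenges

BSX prove the upper bound
$$O\Big(\big(\sqrt T\log T\big)\wedge\frac{T(\log T)^2}{S+(n\wedge T)\delta^2}+1\Big).\tag{1}$$
In their *corner case* $\delta^2\lesssim1/S\lesssim T^{-1/2}$, the bound improves to $O(T\delta^2+1)$. Their lower bounds agree up to logarithmic factors and the additive constant. We ask which logarithms are real, and what the leading constant is.

There are three obstacles.

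- Confidence sets for adaptively collected data carry logarithmic factors.
- The usual van Trees argument fixes a direction in parameter space in advance. The least informative direction depends on the prices that the seller ends up charging.
- As we will show, the log-free forms of the corner and regular guarantees are incompatible.

### 1.3. Main Results and Technical Highlights

If the seller charged $p^*$ for $t$ periods, the offline and online prices together would have dispersion
$$I_t=S+\frac{nt}{n+t}\delta^2 .$$
Define
$$\Lambda_t=\sqrt t+I_t,\qquad \Phi=\sum_{t=1}^T\frac1{\Lambda_t},\qquad \chi=\delta^2(S+\sqrt T).$$

**Exact order.** One policy has regret $O(\Phi)$ for every $T$, data set and parameter (Theorem 1). A local minimax lower bound matches it (Theorem 2). Hence $\mathrm{Reg}^*\asymp\Phi$ when $\chi\ge1$, and $\Phi$ has the closed form shown in the abstract. It is smaller than (1) by a factor of order at least $\log T$.

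**Leading constant.** Put $w_t=p^*+\frac n{n+t}(p^*-\bar p)$ and
$$\rho_t(z)=\frac{R^2}{4b}\Big(\frac1{n+t}+\frac{w_t^2}{I_t+z}\Big),\qquad \Psi(\theta)=\inf_{z>0}\Big\{bz+\sum_{t=1}^T\rho_t(z)\Big\}.\tag{2}$$
Here $z$ is dispersion bought by early experiments at cost $bz$, and $\rho_t(z)$ is the remaining estimation loss in period $t$. Theorems 3 and 4 give $\mathrm{Reg}^*\sim\sup_{\Theta_\delta}\Psi$ when $T,\chi\to\infty$.

**Small distances.** For $\chi<1$, the optimal regret is of order $T\delta^2+(T/B)e^{-\Theta(BS/T)}$ (Theorem 5). No single policy attains the optimal order for all $\delta$ (Proposition 2).

**Methodology.** We bound the self-normalized estimation error by the logarithm of the policy's own normalized loss. The resulting inequality closes and gives moment bounds free of $\log T$. For the sharp lower bound, we apply the van Trees argument to the average online price, in a direction that depends on the data.

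### 1.4. Key Insights: Sharp Phase Transition and Exact Inverse-Square Law

Take a single historical price $\bar p\notin\{p^*,2p^*\}$, with $\theta$ and $\bar p$ fixed, and let
$$n_c=\frac{Rp^*\sqrt T}{2b\delta^2}.$$

**Table 1.** The value of $\Psi(\theta)$ for a single historical price, up to a factor $1+o(1)$.

| offline sample size | $n\le n_c$ | $n_c\le n\ll T/\log T$ | $n\gg T/\log T$ |
|---|---|---|---|
| regret | $Rp^*\sqrt T-nb\delta^2$ | $\dfrac{(Rp^*)^2\,T}{4bn\delta^2}$ | $\dfrac{R^2(2p^*-\bar p)^2\log T}{4b\delta^2}$ |

The first phase looks flat at the level of rates, but it is not. Each record saves $b\delta^2$, which is the expected revenue lost when that record was generated. At $n_c$ the regret has fallen by one half, and further deliberate experimentation stops paying at first order. Beyond $n_c$, the inverse-square law of BSX holds with explicit constants. The last phase begins at $n\asymp T/\log T$.

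### 1.5. Structure and Notations

Section 2 reviews related work. Sections 3 and 4 treat the order and the constant, Section 5 treats small distances, and Section 6 concludes. Proofs are in the appendices.

Positive constants $c,C$ may change from line to line. They depend only on $\Theta^\dagger,l,u,R$ and, where these appear, on $\xi,r_0,\zeta$. We write $X\asymp Y$ for $cY\le X\le CY$, and $X\sim Y$ for $X/Y\to1$. In asymptotic statements $T\to\infty$, while the offline prices, their number, $\theta$ and the noise law may all vary with $T$. We write $\|v\|_V^2=v^\top Vv$, and $\mathcal N(\theta,r)$ for the square with center $\theta$ and half-width $r$.

## 2. Related Literature

### 2.1. Dynamic Pricing with Offline Data

The model, the quantity $\delta$, the phase transitions and the inverse-square law are due to BSX. Zhang, Zhu and Xie (2025) extend their results to contextual demand and biased data. In our model, the regular-case bound of that paper is the minimum of $\sqrt T\log T$, $T\log T/S$ and $T(\log T)^2/(S+(n\wedge T)\delta^2)$. Theorem 1 improves each term by a factor of order at least $\log T$.

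Log-free rates were known at the two extremes. Keskin and Zeevi (2014) obtain $\Theta(\log T)$ when mean demand is known exactly at one price, with a known separation from $p^*$. Without offline data, $O(\sqrt T)$ bounds appear in Broder and Rusmevichientong (2012) and, under resource constraints, in Ao, Jiang and Simchi-Levi (2026).

Enforcing a floor on price dispersion is the idea behind the policies of den Boer and Zwart (2014) and Keskin and Zeevi (2014). Our first policy is a variant of theirs, and the contribution is its analysis.

### 2.2. Sharp Constants and Adaptation

Colin, Hjalmarsson and Bombois (2022) and Wang et al. (2024) minimize regret approximations similar to (2). They find that exploration should be either immediate or absent. Those works rely on idealized models of the estimation error. We prove that (2) is the actual first-order value of the pricing problem, against all policies. A recent preprint (arXiv:2612.11287) also studies sharp constants in exploration problems. Our subject is the dependence on offline data, and we do not claim the case $n=0$ as new.

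We use the self-normalized inequality of Abbasi-Yadkori, Pál and Szepesvári (2011). Comparing a random design matrix with a deterministic one goes back to Lai and Wei (1982). Keskin and Zeevi (2014) and BSX use the van Trees inequality (Gill and Levit 1995) for pricing. We use a posterior form of it, as in Bacharach et al. (2019). Section 5 combines the intersecting demand curves of Broder and Rusmevichientong (2012) and BSX with a superefficiency argument in the spirit of Brown and Low (1996).

## 3. The Exact Order of the Regret

### 3.1. GLS Algorithm and Regret Upper Bound

At the start of period $t$ the seller has $n+t-1$ observations. Let $J_t$ be the dispersion of their prices. When $J_t>0$, let $\hat\theta_t=(\hat\alpha_t,\hat\beta_t)$ be the ordinary least-squares estimate. The *plug-in price* $\hat\psi_t$ is the projection of $\hat\alpha_t/(2\max\{-\hat\beta_t,b_-/2\})$ onto the interval $\psi(\Theta^\dagger)$.

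A *test* charges the endpoint of $[l,u]$ farther from the mean of all previous prices, offline and online. It charges $u$ in case of a tie or if there are no previous prices.

> **Algorithm 1: Guarded Least Squares (GLS).** In period $t$, make a test if $J_t<\sqrt t$. Otherwise charge $\hat\psi_t$, and call the period *greedy*.

**Theorem 1.** *For every $T\ge1$, every offline design and every $\theta\in\Theta^\dagger$, GLS has regret at most $C\Phi$.*

The main step is the following lemma. Put
$$Q_t=\sum_{s<t}(p_s-p^*)^2,\qquad A_t=1+Q_t/\sqrt t .$$
Let $G_t$ be the sure event for $t\ge3$, and the event that period $t$ is greedy for $t\le2$.

**Lemma 1.** *Under GLS, for each $k\ge1$, the $k$th moments of $A_t$ and of $\Lambda_t\|\hat\theta_t-\theta\|^2\mathbf 1_{G_t}$ are at most a constant $C_k$, uniformly in $t$.*

### 3.2. Lower Bound on Regret

Let $\varrho=(1+S+\Phi)^{-1/2}$. The next theorem applies to all policies, with no restriction to $\Pi_B$.

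**Theorem 2.** *Fix $\zeta>0$. Suppose that $|2p^*-\bar p|\ge\zeta$ and $\mathcal N(\theta,\zeta\varrho)\subset\Theta^\dagger$. Under $N(0,R^2)$ noise, every policy $\pi$ satisfies*
$$\sup_{\theta'\in\mathcal N(\theta,\zeta\varrho)}\mathrm{Reg}^\pi_{\theta'}\ge c\,\Phi .$$
*Moreover, $\Psi(\theta)\asymp\Phi$.*

The first condition says that mean demand at $\bar p$ is bounded away from zero. Some such condition is needed, since knowing that demand vanishes at $\bar p$ reveals $p^*=\bar p/2$.

### 3.3. The Optimal Regret

**Corollary 1.** *For all values of the parameters,*
$$\Phi\asymp\frac{T}{\sqrt T+S+(n\wedge T)\delta^2}+\frac1{\delta^2}\log\Big(1+\frac{(n\wedge T)\delta^4}{1+S\delta^2}\Big),\tag{3}$$
*where the last term is zero if $\delta=0$. If $\chi\ge1$ and $\Theta_\delta$ has a solid half, then $\mathrm{Reg}^*\asymp\Phi$.*

One logarithm is therefore real. For example, BSX find a plateau for $T\le n\le T\delta^2/\sigma^2$. When $S\delta^2\ge1$, the regret in that range is of order $\delta^{-2}\log(1+T\delta^2/(n\sigma^2))$, which keeps decreasing in $n$.

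## 4. The Leading Constant

### 4.1. T-GLS Algorithm and Regret Upper Bound

GLS spreads its tests over the horizon. To obtain the best constant, the seller should make them early. The next policy first estimates how many are needed.

> **Algorithm 2: Topped-up GLS (T-GLS).** Let $\tau=3+\lfloor(T(n+\sqrt T))^{1/2}\rfloor$.
> 1. Run GLS before period $\tau$. If $\tau>T$ or $J_\tau\ge T^{3/2}/\tau$, run GLS to the end.
> 2. Otherwise, let $\hat b$ be the projection of $-\hat\beta_\tau$ onto $[b_-,b_+]$, and set $\hat H=R\hat\psi_\tau\sqrt T/(2\hat b)$.
> 3. Make tests until reaching the first period $\nu\ge\tau$ with $J_\nu\ge\hat H$. Charge $\hat\psi_\nu$ from period $\nu$ on.

The sharp results assume
$$\frac T{n+1}+\frac{\Lambda_T}{\sqrt T}\longrightarrow\infty .\tag{4}$$
This excludes only the window in which $n=\Omega(T)$, $S=O(\sqrt T)$ and $\delta=O(T^{-1/4})$ all hold.

**Theorem 3.** *T-GLS always has regret at most $C\Phi$. Under (4), its regret is at most $\Psi(\theta)+o(\Phi)$.*

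### 4.2. Lower Bound on Regret

**Theorem 4.** *Assume (4), $r/\varrho\to\infty$ and $\mathcal N(\theta,r)\subset\Theta^\dagger$. Under $N(0,R^2)$ noise,*
$$\inf_\pi\sup_{\theta'\in\mathcal N(\theta,r)}\mathrm{Reg}^\pi_{\theta'}\ge\Psi(\theta)-o(\Phi).$$

The delicate case is $\Lambda_T=O(\sqrt T)$, where experimentation matters at first order. With $\mu$ the average online price,
$$\sum_{t=1}^T(p_t-\psi)^2=\sum_{t=1}^T(p_t-\mu)^2+T(\mu-\psi)^2 .\tag{5}$$
The first term is the dispersion that the policy buys. The second is the error of a single estimator, which we bound in terms of that same dispersion.

### 4.3. Phase Transitions and Inverse-Square Law

**Corollary 2.** *Suppose that $\chi\to\infty$, that $\Theta_\delta$ is nonempty, and that each nonempty half is solid. Then*
$$\mathrm{Reg}^*\sim\sup_{\theta\in\Theta_\delta}\Psi(\theta),$$
*and T-GLS attains this value without knowing $\delta$.*

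The function $\Psi$ simplifies in two cases. Let
$$H=\sum_{i=1}^n(\hat p_i-p^*)^2=n(\sigma^2+\delta^2),\qquad H_c=\frac{Rp^*\sqrt T}{2b}.$$
Thus $bH$ is the expected revenue lost during the offline period.

**Proposition 1.** *(a) If $n=o(T/\log T)$, or if $n=o(T)$ and $H=O(\sqrt T)$, then*
$$\Psi\sim\begin{cases}Rp^*\sqrt T-bH,&H\le H_c,\\ (Rp^*)^2T/(4bH),&H\ge H_c.\end{cases}$$
*(b) If $\sigma=0$, $(n\wedge T)\delta^2/\sqrt T\to\infty$ and $|2p^*-\bar p|\ge\zeta$, then*
$$\Psi\sim\frac{R^2}{4b\delta^2}\Big(\frac{(p^*)^2T}{n}+(2p^*-\bar p)^2\log(T\delta^4)\Big).$$

Table 1 follows. In part (a), size, location and dispersion act only through $H$. The limiting regret is continuously differentiable in $H$, and its second derivative jumps at $H_c$.

## 5. Further Discussion: The Corner Case and the Price of Adaptation

When $\chi<1$, a policy can gain by betting that $\bar p$ is nearly optimal. The budget $B$ limits how far it may do so.

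**Theorem 5.** *There is a constant $c_1>0$ such that, if $\chi<1$, $\Theta_\delta$ has a solid half and $C_0\sqrt T\le B\le c_1T$, then*
$$c\Big(T\delta^2+\frac TBe^{-CBS/T}\Big)\le\mathrm{Reg}^*\le C\Big(T\delta^2+\frac TBe^{-cBS/T}\Big).$$

For a single historical price this gives $\mathrm{Reg}^*\asymp T\delta^2+T/B$, so the small-$\delta$ lower bound of BSX is tight. The bet has a cost at other instances.

**Proposition 2.** *(a) Fix $K>0$ and $\epsilon\in(0,1/2)$, and let $\sqrt T\le S\le T^{1-\epsilon}$. Let $\theta_0$ satisfy $\psi(\theta_0)=\bar p$ and lie at distance at least $r_0$ from the boundary of $\Theta^\dagger$. Under $N(0,R^2)$ noise and for large $T$, any policy with $\mathrm{Reg}^\pi_{\theta_0}\le K$ has*
$$\mathrm{Reg}^\pi_{\theta_1}\ge c\epsilon\,\Phi(\theta_1)\log T$$
*at some $\theta_1$ whose squared distance $\delta^2$ is of order $\epsilon\log T/S$.*

*(b) Let $T\ge2$ and $h^2=C_1\log T/S$, for a large constant $C_1$. Consider the policy that charges $\bar p$ throughout if $S\ge\sqrt T$ and $|\hat\psi_1-\bar p|\le h$, and runs GLS otherwise. Its regret is at most $C(T\delta^2+1)$ if $S\ge\sqrt T$ and $\delta\le2h$. In all other cases it is at most $C\Phi$.*

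Part (a) shows that the two cases of the BSX upper bound cannot both be made log-free by one policy. Part (b) keeps their corner guarantee and confines the logarithmic loss to the band $c/S\le\delta^2\le C\log T/S$.

## 6. Conclusion

We have found the exact order of the optimal regret for $\chi\ge1$, its leading constant for $\chi\to\infty$, and the cost of the corner-case guarantee. Two constants remain undetermined: the leading constant in the window excluded by (4), and the constant in the exponent of Theorem 5. Extending (2) to several products or to contextual demand is a natural next step.

## Appendix A. Proofs of Statements in Section 3

### A.1. Preliminaries

The sequence $\Lambda_t$ increases and $\Lambda_t/t$ decreases. For $t\le T$,
$$t/\Lambda_t\le\Phi\le2\sqrt T,\qquad \Lambda_t\le C(n+t),\qquad \Lambda_t\le2(I_t+\Phi).\tag{6}$$
For the last inequality, note that $I_t<\sqrt t$ implies $\Phi\ge t/\Lambda_t\ge\sqrt t/2$. Consequently,
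$$\frac1{n+t}+\frac1{I_t+z}\le\frac{C}{\epsilon\Lambda_t}\qquad\text{for }z\ge\epsilon\Phi,\ 0<\epsilon\le1.\tag{7}$$
Taking $z=\Phi$ in (2) gives $\Psi\le C\Phi$.

**Gram matrices.** Let $x(p)=(1,p)^\top$. Take $N$ prices in $[l,u]$ with mean $\mu$ and dispersion $J$, and let $V=\sum x(p)x(p)^\top$. Then $\det V=NJ$ and $N\le\lambda_{\max}(V)\le N(1+u^2)$. This and direct inversion give
$$\frac J{1+u^2}\le\lambda_{\min}(V)\le J,\qquad \|x(y)\|_{V^{-1}}^2=\frac1N+\frac{(y-\mu)^2}J\quad(J>0).\tag{8}$$

Let $V_t=\sum xx^\top$ and $M_t=\sum x\varepsilon$, summed over the data available at the start of period $t$. Then $e_t:=\hat\theta_t-\theta=V_t^{-1}M_t$.

Let $W_t$ be the Gram matrix of the offline prices and $t$ copies of $p^*$. These prices have dispersion $I_t$ and mean $m_t=2p^*-w_t$. With $g=\nabla\psi(\theta)=x(2p^*)/(2b)$ and $I_t>0$, (8) gives
$$bR^2\,g^\top W_t^{-1}g=\rho_t(0).\tag{9}$$
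For any policy and any $v$, the triangle inequality in $\mathbb R^{n+t}$ gives
$$\big|\|v\|_{V_t}-\|v\|_{W_t}\big|\le\|v\|\sqrt{Q_t+1+u^2}.\tag{10}$$
Together with (8), this implies
$$\Lambda_t\le C(J_t+A_t\sqrt t).\tag{11}$$

**The plug-in price.** Put $b'=\max\{-\hat\beta_t,b_-/2\}$. Before projection, the price error is $(\hat\alpha_t-\alpha-2p^*(b'-b))/(2b')$. Its absolute value is at most $C\|e_t\|$, and it equals $(b/b')g^\top e_t$ when $\|e_t\|\le b_-/2$. Projection does not increase the error. Hence
$$|\hat\psi_t-p^*|\le C\|e_t\|,\qquad |\hat\psi_t-p^*|\le|g^\top e_t|+C\|e_t\|^2.\tag{12}$$

**Tests.** Adding a price $p$ to $N$ prices with mean $\mu$ raises the dispersion by $\frac N{N+1}(p-\mu)^2\le u^2$. A test in a period $s\ge2$ raises it by at least $\gamma=(u-l)^2/8$. So GLS makes at most $2+\sqrt t/\gamma$ tests in the first $t$ periods.

For $t\ge3$, either some period in $[t/2,t)$ is greedy and $J_t\ge\sqrt{t/2}$, or all are tests and $J_t\ge\gamma t/3$. Thus $J_t\ge c\sqrt t$ on $G_t$, for every $t$.

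### A.2. Proof of Lemma 1

Theorem 1 of Abbasi-Yadkori et al. (2011) applies to predictable regressors and conditionally $R$-sub-Gaussian noise. It states that for a deterministic $U\succ0$ and $y>0$, with probability at least $1-e^{-y}$,
$$\|M_t\|^2_{(V_t+U)^{-1}}\le R^2\log\frac{\det(V_t+U)}{\det U}+2R^2y.\tag{13}$$

Fix $t$. Let $\bar W_t=W_t+\sqrt t\,\mathrm{Id}$, and let $U_j=e^{-j}\bar W_t$ for $j\ge1$. Let $Y_t$ be the least $y\ge0$ such that (13) holds for all the pairs $(U_j,j+y)$. A union bound gives $\mathbb P(Y_t>y)\le e^{-y}$.

On $G_t$ we have $V_t\succeq c\sqrt t\,\mathrm{Id}$. So (10) yields
$$\bar W_t\preceq CA_tV_t,\qquad V_t\preceq CA_t\bar W_t.\tag{14}$$
For $j=1+\lfloor\log A_t\rfloor$, it follows that $U_j\preceq CV_t$ and $V_t+U_j\preceq CA_t^2U_j$. Therefore
$$Z_t^2:=\|M_t\|_{V_t^{-1}}^2\mathbf 1_{G_t}\le C(1+\log A_t+Y_t).\tag{15}$$

In a greedy period $s$, (12) gives $(p_s-p^*)^2\le CZ_s^2/\sqrt s$. Tests contribute at most $C\sqrt t$ to $Q_t$. Hence
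$$A_t\le C+\frac C{\sqrt t}\sum_{s<t}\frac{1+\log A_s+Y_s}{\sqrt s}.$$
Fix $t_0$ and let $a=\max_{t\le t_0}\|A_t\|_{L^k}$. This is finite because prices are bounded. Minkowski's inequality and $\log A\le2\sqrt A$ give $a\le C_k(1+\sqrt a)$. So $a$ is bounded independently of $t_0$.

By (15), all moments of $Z_t$ are bounded too. Finally, $\lambda_{\min}(\bar W_t)\ge c\Lambda_t$, so on $G_t$
$$c\Lambda_t\|e_t\|^2\le\|e_t\|^2_{\bar W_t}\le CA_tZ_t^2.\tag{16}$$
The Cauchy–Schwarz inequality completes the proof. ∎

### A.3. Proof of Theorem 1

By (12) and Lemma 1,
$$\mathbb E[(p_t-p^*)^2;\ t\text{ greedy}]\le C/\Lambda_t.\tag{17}$$
To count tests, let $m\le T$ be a power of two. By (11), a test in $[m,2m)$ implies $\Lambda_m\le CA_{2m}\sqrt m$. By Lemma 1 and Markov's inequality, this has probability at most $Cm/\Lambda_m^2$. The block contains at most $C\sqrt m$ tests, and
$$m^{3/2}/\Lambda_m^2\le C\sum_{m/2<t\le m}\sqrt t/\Lambda_t^2 .$$
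Put $\eta_t=\sqrt t/\Lambda_t\le1$. Summing over $m$ gives
$$\mathbb E[\text{number of tests up to }T]\le C\sum_{t\le T}\eta_t/\Lambda_t\le C\Phi.\tag{18}$$
The theorem follows from (17) and (18). ∎

### A.4. Proof of Theorem 2

Draw $\vartheta$ from the density $q(\vartheta)=\prod_{i=1}^2r^{-1}\cos^2(\pi(\vartheta_i-\theta_i)/(2r))$ on $\mathcal N(\theta,r)\subset\Theta^\dagger$. Run the policy under $\vartheta$ with Gaussian noise. In the proofs of Theorems 2 and 4, expectations include $\vartheta$, while $p^*,b,g,W_t,Q_t,\Lambda_t,\Phi$ refer to the center $\theta$.

**Lemma 2.** *Let $\hat\psi$ and $v$ be bounded functions of the data available at the start of period $t$ and of the policy's randomization, with $\|v\|\le v_0$. Then*
$$\mathbb E(\hat\psi-\psi(\vartheta))^2\ge R^2\Big(2\,\mathbb E[v^\top\nabla\psi(\vartheta)]-\mathbb E\|v\|_{V_t}^2-\frac{2\pi^2R^2v_0^2}{r^2}\Big).$$

*Proof.* Condition on the data and the randomization, so that $\hat\psi$ and $v$ are fixed. The posterior density is
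$$f(\vartheta)\propto q(\vartheta)\exp\Big(-\frac1{2R^2}\sum(D-\vartheta^\top x)^2\Big).$$
Both $f$ and $\nabla f$ vanish on the boundary of the square. Put $s=\partial_v\log f$. Integration by parts gives
$$\int(\hat\psi-\psi)sf=\int(\partial_v\psi)f,\qquad \int s^2f=\frac{\|v\|_{V_t}^2}{R^2}+\sum_{i=1}^2v_i^2\int(-\partial_i^2\log q)f .$$
Each function $-\partial_i^2\log q$ is nonnegative and has prior mean $\pi^2/r^2$. Now take expectations in $(\hat\psi-\psi)^2\ge2R^2(\hat\psi-\psi)s-R^4s^2$. ∎

Let $\bar{\mathcal R}$ be the supremum of the policy's regret over the support of $q$. Since $\psi$ is Lipschitz,
$$\mathbb EQ_t\le C(\bar{\mathcal R}+tr^2)\qquad(t\le T+1).\tag{19}$$

**Step 1: good periods.** We may assume $\zeta\le1\wedge\min\psi$. Let $\epsilon=\zeta/(2u)$. Call $t\le T$ *good* if $|w_t|\ge\zeta/2$ or $n+t\le2/\epsilon^2$. We claim that
$$\sum_{t\text{ good}}\frac1{\Lambda_t+\Phi}\ge c\Phi.\tag{20}$$

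Periods $t\le\Phi^2/16$ contribute at most $\Phi/2$ to $\Phi$. All other periods satisfy $\Phi\le4\Lambda_t$. So the sum in (20), taken over all $t\le T$, is at least $\Phi/10$.

If $n=0$, all periods are good. Otherwise, $|w_t-(2p^*-\bar p)|\le ut/n$ and $|w_t-p^*|\le un/t$. A bad period thus satisfies $\epsilon n<t<n/\epsilon$, and then $n+t>2/\epsilon^2$ forces $\epsilon n>1$. If bad periods exist, there are at most $n/\epsilon$ of them, and they are preceded by $\lfloor\epsilon n\rfloor\ge\epsilon n/2$ good ones. The summands decrease, so (20) follows.

**Step 2: the loss in a good period.** Take $r=\kappa\varrho$, with a constant $\kappa\le\zeta$ so small that $|\psi(\vartheta)-p^*|\le\zeta/8$ on the square. We may assume $\bar{\mathcal R}\le\Phi$. By (6), $tr^2\le t/\Phi\le\Lambda_t$. Hence $\mathbb EQ_t$ and $r^{-2}$ are both at most $C(\Lambda_t+\Phi)$.

If $|w_t|\ge\zeta/2$, take $v=\operatorname{sign}(w_t)(-m_t,1)^\top$, for which $\|v\|_{W_t}^2=I_t$. In any other good period, take $v=(1,0)^\top$, for which $\|v\|^2_{W_t}=n+t\le C$.

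In both cases $v^\top\nabla\psi(\vartheta)\ge c$, and (10) gives $\mathbb E\|v\|_{V_t}^2\le C(\Lambda_t+\Phi)$. Lemma 2, applied to the best multiple of $v$, gives
$$\mathbb E(p_t-\psi(\vartheta))^2\ge c/(\Lambda_t+\Phi).$$
Summing and using (20) proves the lower bound.

Finally, $\rho_t(z)\ge c/(\Lambda_t+\Phi)$ for good $t$ and $z\le\Phi$, while $bz\ge b_-\Phi$ for $z\ge\Phi$. So $\Psi\ge c\Phi$. ∎

### A.5. Proof of Corollary 1

**Formula (3).** The first term is of order $T/\Lambda_T\le\Phi$. Let $m=n\wedge T$. Since $\delta\le u$, comparison with an integral shows that the second term is of order
$$\Gamma=\sum_{t\le m}(S+\delta^{-2}+t\delta^2)^{-1}.$$
As $\sqrt t\le(\delta^{-2}+t\delta^2)/2$, we have
$$\Lambda_t\le\tfrac32(S+\delta^{-2}+t\delta^2)\quad\text{for all }t.\tag{21}$$
Thus $\Gamma\le C\Phi$. For the reverse bound, split the periods into three groups.

- If $t>m$, then $I_t\ge I_T/2$. These periods contribute at most $\min\{2\sqrt T,2T/I_T\}\le4T/\Lambda_T$.
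- Periods with $\delta^{-4}\le t\le m$ contribute at most $2\Gamma$.
- The rest form an initial segment $t\le s$ with $\Lambda_s\le S+2\sqrt s$. They contribute at most $\min\{2\sqrt s,s/S\}\le Cs/\Lambda_s\le CT/\Lambda_T$.

**Optimal regret.** The value of $\Phi$ varies by at most a constant factor over $\Theta_\delta$, and GLS lies in $\Pi_B$. This gives the upper bound.

For the lower bound, we first check that $\varrho\le C\delta$. This is clear if $S\delta^2\ge1/2$. Otherwise $\chi\ge1$ gives $t:=\lceil\delta^{-4}/4\rceil\le T$, and $\Phi\ge t/\Lambda_t\ge c\delta^{-2}$.

A solid half contains a square $\mathcal N(\theta^\circ,c\delta)$ around the point $\theta^\circ$ in its definition. If $\delta\le\psi(\theta^\circ)/2$, then $2\psi(\theta^\circ)-\bar p\ge\psi(\theta^\circ)/2$. Otherwise $\delta$ is bounded below. Moving the intercept of $\theta^\circ$ by $c\delta/2$ in one of the two directions then makes $|2\psi-\bar p|$ bounded below. In either case, Theorem 2 applies inside $\Theta_\delta$ with a small constant $\zeta$. ∎

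## Appendix B. Proofs of Statements in Section 4

It suffices to prove each asymptotic claim along some subsequence of an arbitrary subsequence. Note that $I_T=(1-o(1))H$ when $n=o(T)$. Under (4), we may therefore assume one of two regimes:

- **Regime I:** $\Lambda_T/\sqrt T\to\infty$.
- **Regime II:** $n=o(T)$ and $H=O(\sqrt T)$. Here $\Phi$ is of order $\sqrt T$.

Put $H^+=\max\{H,H_c\}$ and
$$F(H)=\inf_{z>0}\Big\{z+\frac{H_c^2}{H+z}\Big\}=H^+-H+\frac{H_c^2}{H^+}.$$
The function $F$ is 1-Lipschitz.

### B.1. Two Lemmas

**Lemma 3.** *(a) In Regime I, for every sequence $K\to\infty$ that grows slowly enough, the set $\mathcal T=\{t\le T:\Lambda_t>K^2(\sqrt t+\Phi)\}$ satisfies*
$$\sum_{t\le T,\ t\notin\mathcal T}\frac1{\Lambda_t}=o(\Phi),\qquad \Psi=\sum_{t\in\mathcal T}\rho_t(0)+o(\Phi).$$
*(b) In Regime II, $\Psi=bF(H)+o(\sqrt T)$.*

*Proof.* (a) First fix $K$. Let $s$ be the last period outside $\mathcal T$, if there is one. The first sum is at most $2\sqrt s$.

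Suppose that $\sqrt s\ge\epsilon\Phi$ along a subsequence. Then $\Lambda_s\le K'\sqrt s$ for a fixed $K'$, and so $\Lambda_t\le K't/\sqrt s$ for $t\ge s$. Taking $t=T$ shows that $T/s\to\infty$. Summing over $t$ gives $\Phi\ge(\sqrt s/K')\log(T/s)$, a contradiction. The first claim thus holds for each fixed $K$, and hence for slowly growing $K$.

Take $z=\epsilon\Phi$ in (2) and use (7) outside $\mathcal T$. This gives $\Psi\le b\epsilon\Phi+\sum_{\mathcal T}\rho_t(0)+o(\Phi)$ for each fixed $\epsilon$.

Conversely, the infimum in (2) may be restricted to $z\le C\Phi$. For such $z$, we have $\rho_t(z)\ge(1-o(1))\rho_t(0)$ uniformly on $\mathcal T$. Since $\rho_t(0)\le C/\Lambda_t$ there, the second claim follows.

(b) Restricting to $z\ge\epsilon\sqrt T$ changes each of $\Psi$ and $bF(H)$ by at most $b\epsilon\sqrt T$. For such $z$, the terms $1/(n+t)$ and the periods $t\le\sqrt{nT}$ contribute $o(\sqrt T)$ to (2). In the other periods, $w_t=p^*+o(1)$ and $I_t=(1-o(1))H$ uniformly. Let $T\to\infty$ and then $\epsilon\to0$. ∎

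**Lemma 4.** *Under GLS, if $\eta_t\le1/2$, then*
$$b\,\mathbb E[(p_t-p^*)^2;\ t\text{ greedy}]\le\rho_t(0)+C\sqrt{\eta_t}/\Lambda_t .$$

*Proof.* Here $\lambda_{\min}(W_t)\ge c\Lambda_t$. By (10), for every $y$,
$$|y^\top(V_t-W_t)y|\le CA_t\sqrt{\eta_t}\,\|y\|_{W_t}^2.\tag{22}$$
Let $v=W_t^{-1}g$, so that $\|v\|_{W_t}^2\le C/\Lambda_t$. On $G_t$,
$$g^\top e_t=v^\top M_t+v^\top(W_t-V_t)e_t .$$
The first term is a martingale sum, and the noise variance is at most $R^2$. Hence
$$\mathbb E(v^\top M_t)^2\le R^2\,\mathbb E\|v\|_{V_t}^2\le R^2\|v\|_{W_t}^2(1+C\sqrt{\eta_t}).$$
By (22) and symmetry of $V_t-W_t$, the second term is at most $CA_t\sqrt{\eta_t}\|v\|_{W_t}\|e_t\|_{W_t}$ in absolute value. By (16), its $L^2$ norm on $G_t$ is at most $C\sqrt{\eta_t/\Lambda_t}$.

The remainder $\|e_t\|^2$ in (12) has $L^2$ norm at most $C/\Lambda_t\le C\sqrt{\eta_t/\Lambda_t}$ on $G_t$. Combine these three bounds with (9). ∎

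In Regime I, $\eta_t\le K^{-2}$ on $\mathcal T$. By (17), (18) and Lemma 3, the tests of GLS and its greedy periods outside $\mathcal T$ cost $o(\Phi)$. Lemma 4 then gives
$$\mathrm{Reg}^{\mathrm{GLS}}_\theta\le\Psi+o(\Phi)\qquad\text{in Regime I}.\tag{23}$$

### B.2. Proof of Theorem 3

If $\tau>T$, the policy is GLS. For large $T$ this is incompatible with Regime II, so Theorem 1 and (23) apply. Assume from now on that $\tau\le T$, which implies $\tau\ge n$.

Define two branches on the same noise sequence, extended beyond $T$ if necessary. The *continuing* branch runs GLS throughout. The *switching* branch always performs steps 2 and 3 from period $\tau$. T-GLS follows the switching branch on $\mathcal E=\{J_\tau<T^{3/2}/\tau\}$ and the continuing branch otherwise. Quantities indexed by $\nu$ refer to the switching branch.

**Step 1: moment bounds.** We have $\hat H\asymp\sqrt T$, so $\nu-\tau\le C\sqrt T$. The index $\nu$ and all the test prices are determined at the start of period $\tau$. Given that history, each coordinate of $V_\nu^{-1/2}(M_\nu-M_\tau)$ is $R$-sub-Gaussian. Therefore
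$$\|M_\nu\|_{V_\nu^{-1}}\le Z_\tau+\|V_\nu^{-1/2}(M_\nu-M_\tau)\|$$
has bounded moments. Since $\tau\ge n$, we have $I_T\le2I_\tau$, and (11) gives
$$\Lambda_T\le C(J_\tau+A_\tau\sqrt T)\le CA_\tau J_\nu.\tag{24}$$
By (8), $\Lambda_T\|e_\nu\|^2$ has bounded moments of every order. The first inequality in (24) also gives, for each fixed $a$,
$$\mathbb P(J_\tau\le a\sqrt T)\le C_a\eta_T^4.\tag{25}$$

The tests of step 3 occur only if $J_\tau<\hat H$. Their expected cost is thus at most $C\sqrt T\eta_T^4\le C\eta_T^3\Phi$. The periods from $\nu$ on cost at most $CT/\Lambda_T\le C\Phi$. With Theorem 1, this proves the first assertion.

**Step 2: the case $\liminf n/T>0$.** We are in Regime I, and $T/\tau$ is bounded. By (25), $\mathbb P(\mathcal E)=O(\eta_T^4)$. The loss of the switching branch has $L^2$ norm $O(\sqrt T)$. Its expectation on $\mathcal E$ is therefore $O(\sqrt T\eta_T^2)=o(\Phi)$. Now apply (23).

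We may henceforth assume $n=o(T)$. Then $n+\sqrt T\ll\tau\ll T$ and $\Lambda_T\asymp H^+=o(\tau)$.

**Step 3: the dispersion.** Consider the $N=n+k-1$ prices available at the start of a period $k$, with mean $\mu$. They satisfy
$$H+Q_k-J_k=N(\mu-p^*)^2=\frac1N\Big(\sum(p-p^*)\Big)^2.\tag{26}$$
For $k\in\{\tau,\nu\}$, split the sum into the offline prices, the periods before $\tau$, and the later tests. By the Cauchy–Schwarz inequality, (26) is at most $C(nH+\tau Q_\tau+T)/\tau$. This is $o(H^+)$ in $L^1$, because $\mathbb EQ_\tau\le C\sqrt\tau$.

It follows that $J_\tau=H+o(H^+)$ in $L^1$. By Lemma 1, $\hat H=H_c+o(\sqrt T)$ in $L^1$. Also $0\le J_\nu-\max\{J_\tau,\hat H\}\le u^2$. So, for $k=\nu$,
$$J_k/H^+\to1\quad\text{and}\quad(H+Q_k)/H^+\to1\qquad\text{in }L^1.\tag{27}$$

In Regime I we have $H^+=H\gg\sqrt T$. There, (27) also holds on the continuing branch for any $k=t\in[\tau,T]$, because $J_\tau\le J_t\le H+Q_t$ and $\mathbb EQ_t\le C\sqrt T$.

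**Step 4: the estimation error.** Consider either of these data sets:

- (i) the switching branch at $k=\nu$;
- (ii) in Regime I, for a given $t\in[\tau,T]$, the switching branch at $k=\nu$ on $\mathcal E$ and the continuing branch at $k=t$ off $\mathcal E$.

In both cases $k$ is known at the start of period $\tau$, (27) holds, and $H^+\|e_k\|^2$ has bounded moments.

Let $\bar\varepsilon$ be the mean noise in the data set, and let $\Xi=\sum(p-p^*)\varepsilon$. The least-squares formulas give
$$2b\,g^\top e_k=\bar\varepsilon+(2p^*-\mu)\frac{\Xi-(\mu-p^*)N\bar\varepsilon}{J_k}.$$
Conditioning on the history at $\tau$ shows that $\mathbb E[N\bar\varepsilon^2]\le2R^2$. By (26) and (27), $N(\mu-p^*)^2=o_P(H^+)$. Since $N\ge\tau-1\gg H^+$,
$$\sqrt{H^+}\,g^\top e_k=\frac{p^*\,\Xi}{2b\sqrt{H^+}}+o_P(1).\tag{28}$$
As $\Xi$ is a martingale stopped at a bounded time,
$$\mathbb E\Xi^2\le R^2\,\mathbb E(H+Q_k)=(1+o(1))R^2H^+.$$

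Apply the bounded Lipschitz function $y\mapsto y^2\wedge L$ to both sides of (28) and take expectations. The square of the left side is uniformly integrable, so we may let $T\to\infty$ and then $L\to\infty$. With (12), this gives
$$\mathbb E(\hat\psi_k-p^*)^2\le(1+o(1))\frac{(Rp^*)^2}{4b^2H^+}=(1+o(1))\frac{H_c^2}{TH^+}.\tag{29}$$
In case (ii) this is uniform in $t$, since the sequence $t=t(T)$ was arbitrary.

**Step 5: conclusion.** In Regime II, $\mathbb P(\mathcal E^c)\le\tau\,\mathbb EJ_\tau/T^{3/2}\to0$. By Lemma 1 and the Cauchy–Schwarz inequality, the continuing branch contributes $o(\sqrt T)$ on $\mathcal E^c$. By (27) and (29), the switching branch has regret at most
$$b\,\mathbb EQ_\nu+bT\,\mathbb E(\hat\psi_\nu-p^*)^2\le bF(H)+o(\sqrt T).$$
Lemma 3(b) finishes this case.

In Regime I, the tests of both branches cost $o(\Phi)$, by (18) and Step 1. Greedy periods before $\tau$ are covered by (17) and Lemma 4. For $t\ge\tau$, (29) bounds the expected loss from non-test pricing by $(1+o(1))(Rp^*)^2/(4bH)$. This is at most $C/\Lambda_t$. It is also at most $(1+o(1))\rho_t(0)$, because $I_t\le H$ and $w_t=p^*+o(1)$. Lemma 3(a) finishes the proof. ∎

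### B.3. Proof of Theorem 4

Use the prior of Appendix A.4 with a half-width $r'\le r$, where $r'\to0$. On its support, the absolute slope is $b+o(1)$. Since $\Psi\le C\Phi$, we may assume $\bar{\mathcal R}\le C\Phi$.

**Regime I.** Take $K$ as in Lemma 3 and set $(r')^{-2}=K(1+\Phi)+S/K$. Then $r'\le K^{-1/2}$. Also $r'\le\sqrt K\varrho\le r$ if $K$ grows slowly enough. For $t\in\mathcal T$, (6) and (19) give
$$(r')^{-2}\le2\Lambda_t/K,\qquad t(r')^2\le\Lambda_t/K,\qquad 1+\mathbb EQ_t\le C\Lambda_t/K .$$
Take $v=W_t^{-1}g$, so that $\|v\|\le C/\Lambda_t$. By (10),
$$\mathbb E\|v\|_{V_t}^2\le g^\top W_t^{-1}g+o(1/\Lambda_t).$$
Also $v^\top\nabla\psi(\vartheta)=g^\top W_t^{-1}g+o(1/\Lambda_t)$. Lemma 2 and (9) now give
$$b\,\mathbb E(p_t-\psi(\vartheta))^2\ge\rho_t(0)-o(1/\Lambda_t),$$
uniformly on $\mathcal T$. Sum over $\mathcal T$ and apply Lemma 3(a).

**Regime II.** Here $\varrho$ is of order $T^{-1/4}$. Set $(r')^2=K/\sqrt T$. Let $K\to\infty$ so slowly that $r'\le r$, $r'\to0$ and $Kn/T\to0$. Put
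$$\mu=\frac1T\sum_{t\le T}p_t,\qquad z=\mathbb E\sum_{t\le T}(p_t-\mu)^2 .$$
By (5),
$$\bar{\mathcal R}\ge(b-o(1))\big(z+T\,\mathbb E(\mu-\psi(\vartheta))^2\big).\tag{30}$$
By (19), $\mathbb E(\mu-p^*)^2=O(K/\sqrt T)$. Minkowski's inequality then gives
$$\mathbb E\sum_{i\le n}(\hat p_i-\mu)^2\le\Big(\sqrt H+\sqrt{n\,\mathbb E(\mu-p^*)^2}\Big)^2=H+o(\sqrt T).$$

Apply Lemma 2 at $t=T+1$ with $\hat\psi=\mu$ and the data-dependent direction $v=\lambda(-\mu,1)^\top$, where $\lambda>0$ is deterministic. We have
$$\mathbb E[v^\top\nabla\psi(\vartheta)]=\lambda\Big(\frac{p^*}{2b}+o(1)\Big),\qquad \mathbb E\|v\|^2_{V_{T+1}}\le\lambda^2\big(z+H+o(\sqrt T)\big).$$
The last term in Lemma 2 is $\lambda^2o(\sqrt T)$. Optimizing over $\lambda$ gives
$$T\,\mathbb E(\mu-\psi(\vartheta))^2\ge\frac{(1-o(1))H_c^2}{z+H+o(\sqrt T)}.$$
Substitute this into (30). Since $F$ is 1-Lipschitz, $\bar{\mathcal R}\ge bF(H)-o(\sqrt T)$. Apply Lemma 3(b). ∎

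### B.4. Proof of Corollary 2

Condition (4) holds throughout $\Theta_\delta$. Otherwise $S=O(\sqrt T)$ and $\delta^2=O(T^{-1/2})$ along a subsequence, and $\chi$ would be bounded there. Theorem 3 therefore gives $\mathrm{Reg}^*\le\sup_{\Theta_\delta}\Psi+o(\Phi)$.

Next, $\delta/\varrho\to\infty$. This is clear if $S\delta^2\to\infty$. If $S\delta^2$ is bounded, then $T\delta^4\to\infty$, and (21) gives
$$\delta^2\Phi\ge c\log\big(1+T\delta^4/(1+S\delta^2)\big)\to\infty .$$

Take any $\theta\in\Theta_\delta$. Its half is convex and contains a square $\mathcal N(\theta^\circ,c\delta)$. For a small fixed $\epsilon>0$, let $\theta_\epsilon=(1-\epsilon)\theta+\epsilon\theta^\circ$. The half contains $\mathcal N(\theta_\epsilon,c\epsilon\delta)$, so Theorem 4 gives $\mathrm{Reg}^*\ge\Psi(\theta_\epsilon)-o(\Phi)$.

The price $\psi(\theta_\epsilon)$ is a weighted average of $\psi(\theta)$ and $\psi(\theta^\circ)$, with weight $O(\epsilon)$ on the latter. So passing from $\theta$ to $\theta_\epsilon$ changes $b$ and $w_t$ by $O(\epsilon)$, and $I_t$ by a factor $1+O(\epsilon)$.

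By (7), the two objectives in (2) differ by at most $C\sqrt\epsilon\,\Phi$ on $\sqrt\epsilon\,\Phi\le z\le C\Phi$. Restricting $z$ to this range also costs at most $C\sqrt\epsilon\,\Phi$. Hence $\Psi(\theta_\epsilon)\ge\Psi(\theta)-C\sqrt\epsilon\,\Phi$.

Choose $\theta$ to nearly maximize $\Psi$, and let $T\to\infty$ and then $\epsilon\to0$. This gives $\mathrm{Reg}^*=\sup_{\Theta_\delta}\Psi+o(\Phi)$. Finally, $\mathrm{Reg}^*\ge c\Phi$ by Corollary 1. ∎

### B.5. Proof of Proposition 1

(a) If $H=O(\sqrt T)$, the claim is Lemma 3(b). Suppose that $H\gg\sqrt T$ and $n=o(T/\log T)$. Since $1/I_t\le(1+n/t)/H$, we have $\Phi\le(1+o(1))T/H$.

Uniformly for $\sqrt{nT}\le t\le T$, we have $\Lambda_t\sim H$ and $\rho_t(0)\sim(Rp^*)^2/(4bH)$. These periods contribute $(1-o(1))T/H$ to $\Phi$, so the earlier ones contribute $o(\Phi)$. Apply Lemma 3(a), recalling that $\rho_t(0)\le C/\Lambda_t$ on $\mathcal T$.

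(b) Write $x(2p^*)$ in the basis $x(\bar p),x(p^*)$. Then (9) becomes
$$\rho_t(0)=\frac{R^2}{4b\delta^2}\Big(\frac{(p^*)^2}n+\frac{(2p^*-\bar p)^2}t\Big).$$
For large $T$, the set $\mathcal T'=\{t\le T:t\ge\delta^{-4}\}$ contains $\mathcal T$, and $\rho_t(0)\asymp1/\Lambda_t$ on $\mathcal T'$. Lemma 3(a) gives $\Psi\sim\sum_{\mathcal T'}\rho_t(0)$. Since $T\delta^4\to\infty$, we have $|\mathcal T'|\sim T$ and $\sum_{\mathcal T'}1/t\sim\log(T\delta^4)$. ∎

## Appendix C. Proofs of Statements in Section 5

### C.1. A Two-Point Inequality

**Lemma 5.** *There is a constant $h_0>0$ with the following property. Let $\theta_0$ lie at distance at least $r_0$ from the boundary of $\Theta^\dagger$, with $\delta=|\psi(\theta_0)-\bar p|\le h_0$. Let $0<h\le h_0$ and $0<a\le Th^2/4$. Then there is $\theta_1\in\Theta^\dagger$ with $\psi(\theta_1)=\psi(\theta_0)+h$ such that, under $N(0,R^2)$ noise, every policy satisfies*
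$$\mathrm{Reg}^\pi_{\theta_1}\ge\frac{b_-Th^2}8\qquad\text{or}\qquad \mathrm{Reg}^\pi_{\theta_0}\ge\frac{b_-a}4\,e^{-Ch^2(S+T\delta^2+a)} .$$

*Proof.* Let $\theta_1=\theta_0+y(-\bar p,1)$. The mean demand $d$ at $\bar p$ does not depend on $y$, and $d\ge c$ when $h_0$ is small. Since $\psi=\bar p/2+d/(2b)$, some $y\in(0,Ch]$ shifts the optimal price by $h$. For small $h_0$, the point $\theta_1$ lies in $\Theta^\dagger$.

Let $\nu$ be the first $t\le T$ with $\sum_{s\le t}(p_s-\psi(\theta_0))^2>a$, and let $\nu=T+1$ if there is none. Put $\mathcal A=\{\nu\le T\}$. Off $\mathcal A$,
$$\sum_{t\le T}(p_t-\psi(\theta_1))^2\ge(h\sqrt T-\sqrt a)^2\ge Th^2/4 .$$
If the first alternative fails, then $\mathbb P_{\theta_1}(\mathcal A)\ge1/2$.

The event $\mathcal A$ is determined by the offline data, the randomization and the demands before period $\nu$. By the chain rule, the Kullback–Leibler divergence of their law under $\theta_1$ from their law under $\theta_0$ is
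$$\mathrm{KL}=\frac{y^2}{2R^2}\Big(S+\mathbb E_{\theta_1}\sum_{t<\nu}(p_t-\bar p)^2\Big)\le Ch^2(S+T\delta^2+a).$$
Data processing gives $\mathrm{KL}\ge\frac12\log(1/\mathbb P_{\theta_0}(\mathcal A))-\log2$. Finally, $\mathrm{Reg}^\pi_{\theta_0}\ge b_-a\,\mathbb P_{\theta_0}(\mathcal A)$. ∎

### C.2. Proof of Theorem 5

**Lower bound.** The range of $B$ forces $T\ge(C_0/c_1)^2$, so $\delta<T^{-1/4}\le h_0$. Let $\theta_0$ be the point given by the solid half.

If $\delta>0$, apply Lemma 5 with $h=\xi\delta$ and $a=Th^2/4$. Both parameters lie in $\Theta_\delta$, and the exponent is bounded because $\chi<1$. Hence $\mathrm{Reg}^*\ge cT\delta^2$. This suffices if $T\delta^2\ge T/B$.

Otherwise take $h^2=16B/(b_-T)$ and $a=T/B$. These values are allowed when $c_1$ is small and $C_0$ is large. The first alternative is impossible in $\Pi_B$. The second gives $\mathrm{Reg}^\pi_{\theta_0}\ge c(T/B)e^{-CBS/T}$.

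**Upper bound.** Let $h=\kappa\sqrt{B/T}\le1$ for a small constant $\kappa$. Take $C_0\ge16/\kappa^2$, so that $h\ge4T^{-1/4}$. In stage $k=0,1,\dots$, make tests until the dispersion is at least $L_k=2^k\max\{S,h^{-2}\}$. Then compute the plug-in price $\tilde p_k$ and proceed as follows.

- If $|\tilde p_k-\bar p|\le h$, charge $\bar p$ to the end.
- Otherwise, if $L_k\ge\sqrt T$, charge $\tilde p_k$ to the end.
- Otherwise, go to the next stage.

The test prices are nonrandom, so $\tilde p_k$ can be defined whether or not stage $k$ is reached. By (8) and (12),
$$\mathbb P(|\tilde p_k-p^*|>y)\le4e^{-cL_ky^2}.\tag{31}$$

We first check that this policy lies in $\Pi_B$. Fix any $\theta$ and put $d=|\psi(\theta)-\bar p|$. There are at most $C\sqrt T$ tests, and a final plug-in price costs at most $C\sqrt T$ in expectation. If $d\le2h$, settling on $\bar p$ costs at most $CTh^2$. If $d>2h$, (31) shows that settling on $\bar p$ has probability at most
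$$\sum_k4e^{-c2^kd^2/h^2}\le Ch^2/d^2 .$$
So the regret is at most $C(\sqrt T+Th^2)$. This is at most $B$ for small $\kappa$ and large $C_0$.

Now let $\theta\in\Theta_\delta$, so that $d\le2\delta\le h/2$. Settling on $\bar p$ costs at most $CT\delta^2$. Stage 0 contains tests only if $Sh^2<1$, and they cost at most $Ch^{-2}$.

Failing to settle on $\bar p$ in stage $k$ requires $|\tilde p_k-p^*|>h/2$. By (31), the tests of stage $k+1$ thus cost at most $CL_ke^{-cL_kh^2}$ in expectation. By (31) and the Cauchy–Schwarz inequality, a final plug-in price costs at most $C(T/L_k)e^{-cL_kh^2}\le CL_ke^{-cL_kh^2}$. Summing over $k$, the regret is at most $C(T\delta^2+h^{-2}e^{-cSh^2})$. ∎

### C.3. Proof of Proposition 2

(a) Apply Lemma 5 with $\delta=0$, $a=T/S\le S$ and $h^2=\kappa\epsilon\log T/S$. Its conditions hold for large $T$. For a small constant $\kappa$, the second alternative would give $\mathrm{Reg}^\pi_{\theta_0}\ge cT^{\epsilon/2}>K$. Hence $\mathrm{Reg}^\pi_{\theta_1}\ge c\epsilon(T/S)\log T$. The claim follows because $\Phi(\theta_1)\le T/S$.

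(b) If $S<\sqrt T$, the policy is GLS. Otherwise (31) holds for $\hat\psi_1$, with $S$ in place of $L_k$. There are three cases.

- If $\delta\le h/2$, the policy charges $\bar p$ with probability at least $1-4/T$, for large $C_1$. Its regret is at most $C(T\delta^2+1)$.
- If $h/2<\delta\le2h$, its regret is at most $C(T\delta^2+\Phi)$, and $\Phi\le T/S\le CT\delta^2$.
- If $\delta>2h$, its regret is at most $C\Phi+CT\delta^2e^{-cS\delta^2}$. The last term is at most $CT/(S(2+S\delta^2))$. Since $T\le S^2$, we have $\Lambda_T\le S(2+S\delta^2)$, so this term is at most $CT/\Lambda_T\le C\Phi$. ∎
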